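# Nonparametric Discrimination: Sample Size Bounds for Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that m observations can be assigned to the correct one of two populations, with error probability at most δ ≤ 1/3, after n observations have been seen from each. The populations may be any two members of a convex class at distance at least ε. We show, under the conditions below, that ε²·n·min(m,n)/log(1/δ) observations then suffice to estimate every member of the class with error O(ε). The same holds for tests of fit, with n² in place of n·min(m,n).

For normal populations with identity covariance and means in an arbitrary convex set, and for convex classes with bounded likelihood ratios in Hellinger distance, one value of ε suffices in the hypothesis. For an arbitrary convex class of densities in Hellinger distance, we require a bound on the sample sizes at all distances that satisfies a polynomial growth condition. Examples show that convexity cannot be omitted, and that a single distance does not suffice in general.

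## 1. Introduction

In the discrimination problem of Fix and Hodges [1], samples are drawn from two distributions F and G, and a further observation Z must be attributed to one of them. If F and G are close, one Z cannot be attributed reliably. We therefore allow several, all from the same source, as did Ziv [2] and Gutman [3]. The distributions are known only to belong to a class 𝓕, on which a distance is given.

Three problems may then be compared.

(i) *Testing fit.* G is known. From n observations on F, decide whether F = G or F is at distance at least ε from G.

(ii) *Discrimination.* F and G are unknown and at distance at least ε. From n observations on each, decide which of them produced Z₁, …, Z_m.

(iii) *Estimation.* From N observations on F, estimate F with error ε.

Fix and Hodges approach discrimination through estimation: their Theorem 2 converts consistent density estimates into a consistent procedure. We ask how many observations can be saved by not estimating the densities.

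For particular classes the answer is known. Ingster [4] solved (i) for smooth densities. Gerber and Polyanskiy [5], who call (ii) likelihood-free hypothesis testing, solved it for smooth densities, bounded discrete distributions and Gaussian ellipsoids. In each case (ii) is possible, up to constants, exactly when m ≳ ε⁻² and

  n·min(m,n) ≳ N/ε²,  (1)

where N is the number of observations needed in (iii). For (i) the corresponding condition is n² ≳ N/ε². They suggested that this reflects a universal property. Gerber, Han and Polyanskiy [6] found the dependence on the error probability for the same classes. These lower bounds rest on explicit families of independent perturbations.

The closest general result is that of Jia and Polyanskiy [7]. They treat normal populations whose means lie in a compact convex set that is invariant under every change of sign of the coordinates. They prove that (1), and its analogue for (i), are necessary up to a logarithm of the dimension. They also show that the analogue for (i) is not sufficient. Thus only the lower bound can be a general law.

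We shall prove this lower bound without any symmetry and without the logarithm. In Section 2 we attach to a procedure with error probability δ the *cost* n·min(m,n)/log(1/δ), and write W(ε) for the least cost at distance ε. The results are as follows.

(a) Let 𝓕 consist of normal distributions with identity covariance and means in any convex set, with the Euclidean distance between means. Then ε²W(ε) observations suffice for estimation with error O(ε). The same is true in Hellinger distance for any convex class with bounded likelihood ratios (Theorem 4).

(b) Let 𝓕 be any convex class of densities, with no assumption of boundedness or smoothness. Suppose that in Hellinger distance W(r) ≤ w(r) for all r, where w satisfies a polynomial growth condition. Then ε²w(ε) observations give Kullback–Leibler risk O(ε²). In total variation, εw(ε) observations give error O(ε), and the factor ε cannot be reduced (Theorem 5).

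(c) If a convex class of densities can be tested with O(r^(−2−s/2)) observations at every Hellinger distance r, where s > 0, then its metric entropy is O(ε^(−s)) (Theorem 10). So Ingster's exponent is a lower bound forced by entropy and convexity alone.

Section 3 contains the main device. We construct no perturbations. Instead we take a prior under which estimation is hard, and condition it on a preliminary sample of random size. The resulting posterior makes problems (i) and (ii) hard.

That such conditioning makes further observations nearly independent is the pinning idea of Montanari [8] and Raghavendra and Tan [9]; see [10] for the normal case. The identity between cumulative predictive risk and mutual information is standard in estimation [11, 12]. Our contribution is to turn these facts into lower bounds for (i) and (ii), and, in Section 5, to dispense with bounded likelihood ratios. Section 6 gives the limits of the results. The estimates are shown to exist, and nothing is claimed about computing them.

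## 2. The notion of cost

All densities are taken with respect to a σ-finite measure μ on a countably generated σ-field. We write

  H(f,g)² = ∫(√f − √g)²,  V(f,g) = ½∫|f − g|,  D(f‖g) = ∫f log(f/g).

Recall that H²/2 ≤ V and H² ≤ D. The letters C and c denote positive absolute constants, which may change from line to line.

We consider two kinds of class.

* A *convex class* is a set of densities closed under finite mixtures. Its distance d is H or V.
* A *normal class* is {N(θ,I) : θ ∈ Γ}, where Γ is a convex subset of ℝᵖ or of ℓ². Its distance d is the Euclidean distance between means.

Procedures may be randomized, and throughout 0 < δ ≤ 1/3.

**Definition 1.** A *discriminatory procedure at distance r* receives independent samples X₁, …, X_n from f, Y₁, …, Y_n from g, and Z₁, …, Z_m from one of the two. It names the source of the Z's with error probability at most δ, whenever f, g ∈ 𝓕 and d(f,g) ≥ r. Its cost is n·min(m,n)/log(1/δ).

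**Definition 2.** A *test of fit at distance r* provides, for each g ∈ 𝓕, a test of f = g against {f ∈ 𝓕 : d(f,g) ≥ r}. The test uses n observations from f and has both error probabilities at most δ. Its cost is n²/log(1/δ).

**Definition 3.** W(r) is the infimum of the costs in Definitions 1 and 2, over all procedures, tests, sample sizes and δ. It is 0 if no two members of 𝓕 are at distance at least r. We write W_H or W_V when the distance must be specified.

A lower bound on W is thus a lower bound for both (i) and (ii), at every error probability δ ≤ 1/3.

We shall use Fano's inequality in the following form.

**(F)** *If f is uniform on M ≥ 2 hypotheses, and can be identified from data U with probability at least 3/4, then I(f;U) ≥ (log M)/6.*

Indeed, by data processing, I(f;U) is at least the divergence of the Bernoulli law of parameter 3/4 from that of parameter 1/M. This divergence exceeds 0.13 for M = 2, and exceeds ¾ log M − 0.57 for M ≥ 3.

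## 3. The use of a preliminary sample

In this section 𝓕 is a convex class or a normal class. A *prior* is a probability on 𝓕 with finite support. Its *centre* g_π is the mean density for a convex class, and N(E_πθ, I) for a normal class. In either case g_π ∈ 𝓕.

Draw f from π, and then X₁, X₂, … independently from f. Let π_t be the posterior given X₁, …, X_t, and let g_t be its centre. Put

  h_π(t) = E D(f‖g_t).

This quantity is finite, and

  h_π is nonincreasing,  I(f; X_{t+1} | X₁, …, X_t) ≥ h_π(t+1).  (2)

For a convex class, the information in (2) equals h_π(t). Moreover g_t is a martingale, so

  h_π(s) − h_π(t) = E D(g_t‖g_s) ≥ 0  for s ≤ t.  (3)

For a normal class, h_π(t) is half the minimum mean square error at signal-to-noise ratio t. This is defined and nonincreasing for real t ≥ 0. By the identity of Guo, Shamai and Verdú [13], the information in (2) is the integral of h_π over [t, t+1]. Only the finite-dimensional span of the support of π is involved.

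**Definition 4.** A random prior Π, supported in a fixed finite set, is *κ-slow* if

  E[h_Π(0) − h_Π(i)] ≤ iκ  for all integers i ≥ 0.

**Lemma 1.** *Let τ be uniform on {T, …, T+N−1} and independent of f and the observations. Then π_τ is κ-slow with κ = h_π(T)/N.*

*Proof.* Write h = h_π. Conditioning in two stages gives E h_{π_t}(i) = h(t+i). Also

  Σ_{t=T}^{T+N−1} [h(t) − h(t+i)] = Σ_{l=0}^{i−1} [h(T+l) − h(T+N+l)] ≤ i·h(T). ∎

The next lemma says that, when discrimination is cheap, a slow prior must be concentrated near its centre.

**Lemma 2.** *Let Π be κ-slow, and draw f from Π. If W(r) < ∞, then for every integer j ≥ 1,*

  Pr{d(f, g_Π) ≥ r} ≤ 6400·j·κ·W(r) + 16e^(−j/8).

*Proof.* The idea is that a good procedure notices when some observations from f are replaced by observations from the centre. Under a slow prior this replacement is hard to notice.

Take any procedure or test at distance r, with parameters n, m, δ and cost W. Repeat it on 20j independent sets of data and follow the majority. The error probability becomes at most (4δ(1−δ))^(10j). This is at most δ^j, because (4(1−δ))^10·δ⁹ ≤ 1 for δ ≤ 1/3. We use this repeated procedure from now on.

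For a discriminatory procedure with m ≤ n, put (a,b) = (20jn, 20jm). In the other cases put (a,b) = (0, 20jn). Always

  b(a+b) ≤ 800·j²·W·log(1/δ).  (4)

Fix a prior π with centre g. Draw f from π, let S be the indicator of d(f,g) ≥ r, and put α = Pr{S = 1}. Let U be a sample of size a from f. Let U′ be a further sample of size b, which comes from f under the law P and from g under the law Q.

We claim that there is an event A, determined by (S, U, U′) and independent randomization, such that

  P(A) ≥ α/2,  Q(A) ≤ δ^j.  (5)

We may suppose α > 0. There are three cases.

*A test of fit.* Let A be the event that S = 1 and the test rejects g on the sample U′.

*A discriminatory procedure with m ≤ n.* Use U as the X's and U′ as the Z's, and simulate the Y's from g. Let A be the event that S = 1 and the first population is named. When S = 1, this answer is right under P and wrong under Q, and the populations are at distance at least r.

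*A discriminatory procedure with m > n.* Let π′ be π conditioned on S = 1. Consider an auxiliary experiment in which the two populations are drawn independently from π′, while the Z's come from g. One of the two answers has probability at least ½. We suppose it is the second population; the other case is symmetric.

Now use U′ as the X's. Simulate the Y's from an independent draw from π′, and the Z's from g. Let A be the event that S = 1 and the second population is named. Under P, given S = 1, this is the auxiliary experiment, so P(A) ≥ α/2. Under Q, the X's and Z's both come from g, and the second population is at distance at least r from g. So Q(A) ≤ δ^j.

This proves (5). Let Δ be the divergence of the law of (S, U, U′) under P from its law under Q. Let Ent(α) be the entropy of S. The chain rule and (2) give

  Δ = b·h_π(0) − I(f; U′ | S, U)
   ≤ b·h_π(0) − I(f; U′ | U) + Ent(α)
   ≤ b[h_π(0) − h_π(a+b)] + Ent(α).

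Put λ = (j/2) log(1/δ). The variational formula for divergence, with (5), gives

  λα/2 ≤ λP(A) ≤ Δ + log(1 + e^λ Q(A)) ≤ Δ + e^(−λ).

Also Ent(α) ≤ λα/4 + log(1 + e^(−λ/4)). Therefore

  λα/4 ≤ b[h_π(0) − h_π(a+b)] + 2e^(−λ/4).

Put π = Π and take expectations. The first term on the right becomes at most b(a+b)κ. Using (4) and log(1/δ) ≥ 1, we obtain the assertion with W in place of W(r). Finally, take the infimum over procedures. ∎

A first consequence is that the packings used in Fano's method for estimation also give lower bounds for testing and discrimination. They need no product structure.

**Theorem 3.** *Let 𝓕 be a convex class or a normal class. Suppose it contains f₁, …, f_M such that d(f_i, f_l) ≥ 2ε and D(f_i‖f_l) ≤ J for all i ≠ l, where 0 < J < ∞. Then*

  log M ≤ C·J²·W(ε).

*Proof.* We may suppose M ≥ 2 and W(ε) < ∞. Let π be uniform on these points. By convexity, h_π(0) ≤ J and I(f; X₁, …, X_t) ≤ tJ.

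Put N = ⌈(log M)/(6J)⌉. If d(f, g_t) < ε, then f is the point of the packing nearest to g_t. Hence (F) gives Pr{d(f, g_t) ≥ ε} ≥ ¼ for every t < N.

Apply Lemma 1 with T = 0, so that κ ≤ J/N ≤ 6J²/log M. Then apply Lemma 2 with j = 40. Since 16e^(−5) < 1/8, we obtain κW(ε) ≥ c. ∎

## 4. The normal case and the case of bounded ratios

We use the local entropy bound of Le Cam and Birgé [14, 15] in the following form.

**(LB)** *Let d be H, or the Euclidean distance for a normal class. Suppose that, for every r ≥ η, each subset of 𝓕 with mutual distances in (r, 4r] has at most exp(Nη²) points. Then some estimate f̂ from N observations has E d(f, f̂)² ≤ Cη² for all f ∈ 𝓕.*

**Theorem 4.** *Let 𝓕 be either*

*(a) a normal class, in which case put B = 1; or*

*(b) a convex class with d = H, such that f ≤ Bg for all f, g ∈ 𝓕.*

*Let ε > 0, and let N be a positive integer with N ≥ ε²W(ε). Then some estimate from N observations satisfies*

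  sup_{f∈𝓕} E d(f, f̂)² ≤ C·B¹⁰·ε².

*Proof.* Fix f₀ ∈ 𝓕. For 0 < λ ≤ 1, let f^λ be the contraction of f toward f₀ in the ratio λ. We contract the means in case (a) and the densities in case (b). Then f^λ ∈ 𝓕, and

  (λ/B)·d(f,g) ≤ d(f^λ, g^λ) ≤ λB·d(f,g),  D(f‖g) ≤ 4B·d(f,g)².  (6)

In case (a) this is immediate. In case (b), H(f,g)² lies between 1/(4B) and B/4 times ∫(f−g)²/f₀, which gives the first part. The second follows from D(f‖g) ≤ ∫(f−g)²/g and (√f + √g)² ≤ 4Bg.

Let r ≥ 2Bε, and take M points with mutual distances in (r, 4r]. Contract them with λ = 2Bε/r. By (6), their mutual distances now lie between 2ε and 8B²ε, and their divergences are at most 256B⁵ε². Theorem 3 gives

  log M ≤ C·B¹⁰·ε⁴·W(ε) ≤ C·B¹⁰·N·ε².

So (LB) applies with η a sufficiently large absolute multiple of B⁵ε. ∎

**Remarks.** (1) Let N(ε) be the number of observations needed for root mean square error ε. The theorem says that every discriminatory procedure at distance ε has

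  n·min(m,n) ≥ (N(CB⁵ε) − 1)·log(1/δ)/ε².

Every test of fit obeys the same bound with n² on the left. In particular, if m = O(ε⁻²), the two samples must be large enough, within constants, to estimate the populations.

(2) In [7] the hypothesis tested is θ = 0, whereas Definition 2 requires a test for each hypothesis. If Γ = −Γ, these differ only by a factor 2 in the distance, since (θ − θ₀)/2 ∈ Γ. Thus Theorem 3.1 of [7] holds for every centrally symmetric convex set. The bounds on n and mn in their Theorem 4.1 hold for every convex set. In both cases the logarithm disappears, although our absolute constant in the accuracy is larger than theirs. Their counterexample with the hypothesis at the apex of a cone concerns one fixed hypothesis, so there is no conflict.

## 5. The nonparametric case

For a general convex class, D cannot be bounded by a multiple of H², and the proof above fails. Section 6 shows that its conclusion fails too. We shall recover the conclusion by using procedures at all distances together.

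**Definition 5.** A positive function w on (0,∞) is *regular of order q*, where q ≥ 3, if r³w(r) is nonincreasing and r^q·w(r) is nondecreasing.

The principal example is w(r) = A·r^(−q), with A arbitrary.

**Theorem 5.** *Let 𝓕 be any convex class, let w be regular of order q, and let ε > 0.*

*(a) Suppose W_H(r) ≤ w(r) for all r > 0. If N ≥ ε²w(ε), some density estimate from N observations satisfies*

  sup_{f∈𝓕} E H(f, f̂)² ≤ sup_{f∈𝓕} E D(f‖f̂) ≤ C·q³·ε².

*(b) Suppose W_V(r) ≤ w(r) for all r > 0. If N ≥ εw(ε), some density estimate from N observations satisfies*

  sup_{f∈𝓕} E V(f, f̂) ≤ C·q·ε.

The idea of the proof is to average several independent draws from the posterior. Averaging makes a prior slower, so Lemma 2 puts the averages closer to the centre. The Hellinger distances of all these averages together control the divergence of the original prior. This gives an inequality for h in terms of itself.

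For a prior π, let f̄_K be the mean of K independent draws from π, and let π^(K) be its law. By convexity this is a prior on 𝓕. It has the same centre as π.

**Lemma 6.** *(a) If Π is κ-slow, then Π^(K) is (κ/K)-slow.*

*(b) For every prior π with centre g,*

  h_π(0) ≤ 4 Σ_{K=1,2,4,…} E H(f̄_K, g)².

*Proof.* (a) Fix π. Generate each of i observations from f̄_K by first choosing a uniform label in {1, …, K}. Let B_l be the number of observations with label l. It is binomial with mean i/K.

Given the observations and their labels, the conditional mean of f̄_K is the average of K posterior centres, the l-th based on B_l observations. The conditional mean given the observations alone is a further average. By (3) and the convexity of D(·‖g),

  h_{π^(K)}(0) − h_{π^(K)}(i) ≤ E[h_π(0) − h_π(B₁)].

Put π = Π and take expectations. The right side is at most κ·E B₁ = iκ/K.

(b) Write f̄_{2K} = (u+v)/2, where u and v are independent copies of f̄_K. Then

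  ½D(u‖g) + ½D(v‖g) − D(f̄_{2K}‖g) = ½D(u‖f̄_{2K}) + ½D(v‖f̄_{2K}).

Bounding each divergence on the right by χ², we find that the right side is at most

  ∫(u−v)²/(2(u+v)) ≤ H(u,v)² ≤ 2H(u,g)² + 2H(v,g)².

Take expectations and sum over K = 1, 2, 4, …. The left side telescopes. The remainder satisfies

  E D(f̄_K‖g) ≤ K⁻¹·E∫(f−g)²/g,

which tends to 0 because π has finite support. ∎

**Lemma 7.** *Let d be H or V, and suppose W(r) ≤ w(r) for all r, with w regular. If Π is κ-slow and κw(ρ) ≤ 1, then E d(f, g_Π)² ≤ Cρ².*

*Proof.* For integers i ≥ 0, regularity gives κW(2^i ρ) ≤ 8^(−i). Lemma 2 with j = 17(i+1) yields

  Pr{d(f, g_Π) ≥ 2^i ρ} ≤ C(i+1)8^(−i).

Hence E d² ≤ ρ² + Cρ² Σ_i 4^(i+1)(i+1)8^(−i) ≤ Cρ². ∎

**Lemma 8.** *Suppose W_H(r) ≤ w(r) for all r, with w regular of order q. For every prior π and every ε > 0,*

  h_π(t) ≤ C·q³·ε²  *whenever* t + 1 ≥ ε²w(ε).

*Proof.* Write h = h_π. Fix T ≥ 0 and N ≥ 1. Let Π be the random posterior of Lemma 1, with κ = h(T)/N, and put

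  ρ = ε·max{1, (κw(ε))^(1/3)}.

The first regularity condition gives κw(ρ) ≤ 1. The second then gives (κ/K)·w(ρK^(−1/q)) ≤ 1 for all K ≥ 1. By Lemmas 6(a) and 7,

  E H(f̄_K, g_Π)² ≤ Cρ²K^(−2/q).

The sum of K^(−2/q) over K = 1, 2, 4, … is at most q. Lemma 6(b) and the monotonicity of h therefore give

  h(T+N−1) ≤ E h_Π(0) ≤ Cqρ².

Put y(t) = h(t)/ε² and N₀ = ε²w(ε). We have shown, with γ = Cq ≥ 1, that

  y(T+N−1) ≤ γ·max{1, (N₀·y(T)/N)^(2/3)}.  (7)

We prove by induction that

  y(2^i − 1) ≤ 64γ³·max{1, (N₀/2^i)²}.  (8)

For i = 0, take T = 0 and N = 1 in (7). Since y(0) is finite, this gives y(0) ≤ max{γ, γ³N₀²}.

Suppose (8) holds for i, and put x = N₀/2^i. Taking T = 2^i − 1 and N = 2^i + 1 in (7), we get

  y(2^(i+1) − 1) ≤ 16γ³·max{1, x²} ≤ 64γ³·max{1, (x/2)²}.

This proves (8). Finally, if t + 1 ≥ N₀, choose i with 2^i ≤ t + 1 < 2^(i+1). Then y(t) ≤ y(2^i − 1) ≤ 256γ³. ∎

It remains to pass from priors to a single estimate. We include this standard step because 𝓕 has not been assumed compact.

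**Lemma 9.** *Let the loss be D(f‖f̂) or V(f, f̂). Suppose that for each prior on 𝓕 some estimate from N observations has average risk at most R. Then some estimate has risk at most 2R throughout 𝓕.*

*Proof.* Write the loss as ∫ψ(f, f̂), where ψ(u,v) is u log(u/v) − u + v or |u−v|/2. In either case ψ is nonnegative, lower semicontinuous, and convex in v.

Choose f₁, f₂, … dense in 𝓕 for the L¹ norm. By the minimax theorem for finitely many hypotheses, there is an estimate f̂_k with risk at most R + 1/k at each of f₁, …, f_k.

Regard f̂_k as a function of the sample and of the point of evaluation. These functions are bounded in L¹(ν × μ), where ν is a probability equivalent to μ^N. By Komlós's theorem [16], some subsequence has Cesàro means converging almost everywhere to a finite limit f̃. The averages of its terms k+1, …, 2k converge to the same limit.

Convexity and Fatou's lemma show that f̃ has risk at most R at every f_i. Any f ∈ 𝓕 is the almost everywhere limit of a sequence of the f_i. A second use of Fatou's lemma extends the bound to f.

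The total mass of f̃ is at most 1. Normalize f̃, using any fixed density if the mass is 0. This does not increase the first loss, because log x ≤ x − 1. It at most doubles the second. ∎

*Proof of Theorem 5.* Part (a) follows from Lemmas 8 and 9.

For (b), the inequality V ≥ H²/2 gives W_H(s) ≤ w(s²/2). The right side is a regular function of s, of order 2q. Put T = ⌊N/2⌋ and s² = 4ε. Then

  s²·w(s²/2) = 4ε·w(2ε) ≤ εw(ε)/2 ≤ T + 1.

By Lemma 8, h_π(T) ≤ Cq³ε for every prior π.

Let τ be uniform on {T, …, N}. By Lemma 1, π_τ is κ-slow with

  κ ≤ 2h_π(T)/N ≤ Cq³/w(ε).

So κw(ρ) ≤ 1 when ρ is a sufficiently large absolute multiple of qε. Lemma 7, now with d = V, gives E V(f, g_τ) ≤ Cqε. Hence g_t has average risk at most Cqε for some t ≤ N. Lemma 9 completes the proof. ∎

The same argument bounds the size of the class itself. Let M(ε) be the supremum of the sizes of finite subsets of 𝓕 with mutual Hellinger distances at least ε.

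**Theorem 10.** *Let 𝓕 be any convex class, and let A, s > 0. If W_H(r) ≤ A·r^(−4−s) for all r > 0, then*

  log M(ε) ≤ C_s·A·ε^(−s)  *for all ε > 0,*

*where C_s depends only on s.*

*Proof.* Let π be uniform on M ≥ 2 points with mutual distances at least ε. By Lemma 8,

  h_π(t) ≤ C_s·(A/(t+1))^(2/(2+s))  for all t ≥ 0.

Let N be the least t for which the right side is at most ε²/16. Then N ≤ C_s·A·ε^(−2−s), with a new constant.

By Markov's inequality, H(f, g_N) < ε/2 with probability at least ¾. On that event g_N identifies f. Hence (F) gives

  (log M)/6 ≤ I(f; X₁, …, X_N) = Σ_{t<N} h_π(t) ≤ C_s·A^(2/(2+s))·N^(s/(2+s)) ≤ C_s·A·ε^(−s). ∎

## 6. Limits of the results

We first show that neither convexity nor the use of small distances can be dropped from Theorem 5.

**Theorem 11.** *Let N be given. Each of the following classes can be chosen so that every estimate from N observations has sup_f E V(f, f̂) ≥ 1/128.*

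*(a) A finite class in which any two distinct members can be discriminated with n = m = 1 and δ = 1/3.*

*(b) For any given r ∈ (0,1), a convex class which can be discriminated at total variation distance r with n = m ≤ Cr⁻⁶ and δ = 1/3.*

*Proof.* Let p be large. By the Gilbert–Varshamov bound, there is a set Θ ⊂ {−1,1}ᵖ of at least e^(p/8) points, any two of which differ in at least p/4 coordinates. Put φ_θ = N(p^(−1/6)θ, I). For distinct points of Θ, the squared distance between the means lies between p^(2/3) and 4p^(2/3).

(a) Take the class {φ_θ : θ ∈ Θ}, and assign Z to the nearer of X and Y. If Z has the law of X, then |Z−Y|² − |Z−X|² has mean at least p^(2/3) and variance O(p). The error probability is therefore O(p^(−1/3)).

(b) Put η = r/2. On {1, …, p} × {−1,1} define

  b_θ(i,y) = (1 + yθ_i/2)/(2p).

On the disjoint union of this set and ℝᵖ, put f_θ = (1−η)b_θ + ηφ_θ. Let 𝓕 be the convex hull of the f_θ.

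For a member f of 𝓕, let u_f be the mean of θ/√p under its mixing distribution. By the Cauchy–Schwarz inequality, V(f,g) ≤ η + |u_f − u_g|/4. So V(f,g) ≥ r implies |u_f − u_g| ≥ 2r.

Define ξ(x) = x/(ηp^(1/3)) on ℝᵖ, and ξ = 0 on the discrete part. Under f its mean is u_f. For independent observations X and X′ from any two members of 𝓕,

  E⟨ξ(X), ξ(X′)⟩² ≤ η⁻²·p^(−4/3)·(p^(4/3) + 2p^(2/3) + p) ≤ 4η⁻².

Consequently the statistic

  ⟨ξ(X₁) − ξ(Z₁), ξ(X₂) − ξ(Z₂)⟩

has variance at most Cr⁻². Its mean is 0 if the Z's come from f, and at least 4r² if they come from g. By Chebyshev's inequality, an average of Cr⁻⁶ independent copies distinguishes these cases.

In both (a) and (b), the members indexed by Θ are at mutual total variation distance at least 1/16. Their mutual divergences are at most 3p^(2/3). Choose p so large that 3Np^(2/3) < p/48. By (F), under the uniform prior on these members every estimate is in error by at least 1/32 with probability at least ¼. ∎

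Since V ≥ H²/2, part (b) also rules out a hypothesis at a single Hellinger distance.

**Remarks.** (1) The order of Theorem 4 cannot be improved. For Γ = ℝᵖ, estimation requires order p/ε² observations. Discrimination with δ = 1/3 is possible when m ≥ Cε⁻² and n·min(m,n) ≥ Cp/ε⁴ [7, Theorem 4.2].

(2) The order of Theorem 5(a) cannot be improved. For the class of all distributions on k points, C√k/r² observations suffice to test fit at Hellinger distance r [17]. So we may take w(r) = Ck·r⁻⁴. The theorem returns Kullback–Leibler risk O(k/N), which is the correct order for N ≥ k. The likelihood ratios in this class are unbounded.

(3) The factor ε in Theorem 5(b) cannot be replaced by ε², or by any function that is o(ε). Take the distributions with mass 1−λ at one fixed point, the remaining mass being spread arbitrarily over k others. Only the observations in those k points matter, so the test of Remark 2 gives W_V(r) ≤ w(r) = Ckλ²r⁻⁴. Estimation with error cλ requires order k/λ observations. For ε of order λ, this is the order of εw(ε), whereas ε²w(ε) is only of order k. Thus the law (1) extends to general convex classes in Hellinger distance, in the sense of Theorem 5(a), but not in total variation.
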